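\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Eb}{\bar E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\diag}{diag}

\title{Synthetic Control with Surrogates without Completeness:\\ Exactly How Many Donors, Surrogates and Proxies Are Needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Tchetgen Tchetgen and Varj\~ao showed that surrogates can identify the average treatment effect on the treated (ATT) in a synthetic control study, even without pre-treatment data. Their theorem requires proxies that satisfy a completeness condition. With $F$ untreated factors and $K$ effect factors, its linear version uses at least $2(F+K)-1$ auxiliary series. We show that neither completeness nor proxies are needed when idiosyncratic errors are uncorrelated across series. For all numbers of factors, donors, surrogates and proxies, we give a necessary and sufficient condition for first and second moments to determine the ATT globally at almost every parameter value. The classification covers designs with and without a pre-treatment period and leaves no boundary case open. For Gaussian data it cannot be improved by any method. For example, if $|F-K|\le2$, then $F+1$ donors and $K+1$ surrogates, observed only after treatment, give the ATT in closed form. In every identified case, a generalized method of moments estimator is root-$T$ consistent and asymptotically normal. If $|F-K|\le1$, identification also survives any number of unlabelled donors with spillovers and contaminated surrogates, provided that $F+1$ donors and $K+1$ surrogates are clean. Neither number can be lowered.
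\end{abstract}

\noindent KEYWORDS: Factor model; generic identification; proximal causal inference; synthetic control

\section{Introduction}
The synthetic control method of \citet{AG03} and \citet{ADH10} imputes the untreated outcome of a target unit by a weighted combination of donors. Donors measure the underlying factors with noise, so regression gives biased weights \citep{FP21}. \citet{Shi21} remove the bias by using further series, called proxies, as instruments. \citet{LTV23}, henceforth LTV, add surrogates, which are series driven by the factors behind the treatment effect. Their Theorem 3.1 identifies donor and surrogate weights under a completeness condition on the proxies, and their Theorem 3.3 gives asymptotically normal inference on the average treatment effect on the treated (ATT). They also observe that post-treatment data alone can suffice.

This approach needs one instrument for each factor. If $F$ factors drive untreated outcomes and $K$ drive the effect, it uses $F+K$ donors and surrogates and, with the constant counted as an instrument, $F+K-1$ proxies. LTV recommend obtaining the proxies by setting aside donors and surrogates. That is justified when errors are uncorrelated across series. We show that this same property makes the proxies dispensable, and we determine exactly how many series of each kind are required.

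Related synthetic control methods draw on other information. \citet{Fry24} uses units outside the donor pool as instruments and allows non-unique weights. \citet{Qiu24} obtain doubly robust estimators from two sets of proxies. \citet{PT25} avoid the second set by treating donors as proxies of the untreated outcome itself, which must be observed before treatment. \citet{BW26} recover the factors from a large number of untreated units. We keep the model of LTV and a fixed number of series.

Our main result attaches an explicit integer to the donors and another to the surrogates. Each counts the error variances that its block leaves undetermined. With post-treatment data alone, the ATT is generically identified if the sum of these counts is less than the number of instruments, and it is unidentified if the sum is greater. At equality the identified set is finite, and we say exactly when it is generically a single point. The linear version of the LTV theorem is the corner of this classification with no spare donor or surrogate. We give the corresponding classification when a pre-treatment period is also used. In all identified cases we prove asymptotic normality of a generalized method of moments (GMM) estimator, without unique weights or a compact parameter space.

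We then give two extensions. The first addresses interference, which LTV leave for future work. It allows unknown subsets of the donors and surrogates to load on the wrong factors, and it uses no pre-treatment data. The second allows sparse error correlation with an unknown pattern.

Our arguments are related to identification theory in factor analysis. For one block of $N$ series and $F$ factors, the condition of \citet{AR56} requires $N\ge2F+1$. \citet{Sha85} and \citet{BtB97} prove generic local and global identification, respectively, below the bound of \citet{Led37}, that is, when $\binom{N-F}{2}>F$. Uniqueness can fail at the bound \citep{WW39}. \citet{Wil20}, \citet{SKPD25} and \citet{SD25} give sufficient conditions for structured models. Non-Gaussianity is a separate source of identification that we do not use \citep{Rei50,BM21}. Our target is a causal functional, our two blocks are coupled through instruments, and neither block need be identified on its own. We borrow two ideas. The closed form in Theorem \ref{thm:closed} adapts the argument of \citet{AR56}. The passage from local to global identification uses the fact that equivalent generic parameters have the same tangent space, as in the work of \citet{Con05} on global rigidity.

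Section \ref{sec:setup} fixes the model, and Section \ref{sec:main} states the identification and estimation results. Section \ref{sec:ext} contains the extensions, and Section \ref{sec:concl} concludes. Proofs for Section \ref{sec:main} are in the Appendix.

\section{Setup and Notation}\label{sec:setup}
The target unit is treated after date $T_0$, so that $Y_t=Y_t(0)$ for $t\le T_0$ and $Y_t=Y_t(1)$ for $T_0<t\le T$. There are $N$ donors $W_t$ and $H$ surrogates $X_t$. The model of LTV is
\begin{equation}\label{eq:model}
\begin{aligned}
Y_t(0)&=\lambda_t'\beta+\epsilon_{Y,t}, & W_t&=\Gamma'\lambda_t+\epsilon_{W,t},\\
Y_t(1)-Y_t(0)&=\rho_t'\theta+\eta_t, & X_t&=\Phi'\rho_t+\epsilon_{X,t},
\end{aligned}
\end{equation}
with latent factors $\lambda_t\in\R^F$ and $\rho_t\in\R^K$. After treatment we also observe $p\ge0$ proxies $Z_t$. Transformations of a proxy count as separate coordinates of $Z_t$. All variables have finite second moments. Write $\Eb[\,\cdot\,]=(T-T_0)^{-1}\sum_{t>T_0}E[\,\cdot\,]$. The ATT is $\tau=\Eb[Y_t(1)-Y_t(0)]$. Because we work with time averages, identification does not require stationarity.

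\begin{assumption}[Uncorrelated errors]\label{as:err}
All errors have mean zero. At each date, the errors of the individual donors, the individual surrogates and the observed target have positive variances. They are uncorrelated with one another, with the factors and with the proxies.
\end{assumption}

\begin{assumption}[Spanning]\label{as:span}
The numbers $F,K\ge1$ are known, $\Gamma$ has rank $F$, $\Phi$ has rank $K$, and $\Eb[f_tf_t']$ is nonsingular, where $f_t=(\lambda_t',\rho_t')'$.
\end{assumption}

Put $V_t=(W_t',X_t')'$, $L=\diag(\Gamma',\Phi')$ and $b=(\beta',\theta')'$. A \emph{weight vector} is any $a=(\alpha',\gamma')'$ with $L'a=b$. Every weight vector satisfies
\begin{equation}\label{eq:tau}
\tau=\Eb[X_t'\gamma]=\Eb[Y_t-W_t'\alpha].
\end{equation}

\begin{remark}
The rank conditions amount to the existence of weights (Assumption 2.2 of LTV), once redundant factors are discarded. Assumption \ref{as:err} is the second-moment version of their Assumptions 2.1 and 2.3, with the independence of errors read series by series. If that independence is read only between the vectors $\epsilon_{W,t}$ and $\epsilon_{X,t}$ and the target errors, our assumption is an additional restriction. Section \ref{sec:corr} weakens it and shows that some such restriction is unavoidable.
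\end{remark}

We consider two designs. \emph{Design I} uses post-treatment data only. Let $q=p+1$, and project every variable linearly on $(1,Z_t'-\Eb Z_t')'$ under $\Eb$. Let $C$, $\Pi$ and $\pi'$ be the coefficients of $f_t$, $V_t$ and $Y_t$. Each has $q$ columns, of which the first is the mean. Let $\Psi$ and $\Sigma$ be the residual covariance matrices of $f_t$ and $V_t$. Let $\sigma$ be the residual covariance of $V_t$ with $Y_t$, and $s_Y$ the residual variance of $Y_t$. Then
\begin{equation}\label{eq:post}
\Sigma=L\Psi L'+D,\quad \sigma=L\Psi b,\quad \Pi=LC,\quad \pi=C'b,\quad s_Y=b'\Psi b+d_Y,
\end{equation}
where the diagonal matrix $D=\diag(D_W,D_X)$ and the scalar $d_Y$ hold the average error variances.

\emph{Design II} also uses the target, the donors and $p_0\ge0$ proxies before treatment, which are the pre-treatment variables in Theorem 3.1 of LTV. We take $D_W$ to be the same in both periods, as their stationary-error Assumption 3.1 implies. The factor moments may change. With a superscript $0$ for the pre-treatment period,
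\begin{equation}\label{eq:pre}
\Sigma^0=\Gamma'\Psi^0\Gamma+D_W,\quad \sigma^0=\Gamma'\Psi^0\beta,\quad \Pi^0=\Gamma'C^0,\quad \pi^0=C^{0\prime}\beta,\quad s_Y^0=\beta'\Psi^0\beta+d_Y^0 .
\end{equation}

Let $\vt$ collect the parameters on the right of \eqref{eq:post}, and of \eqref{eq:pre} in Design II. Let $m(\vt)$ collect the distinct moments on the left. We append the means and covariances of the proxies to both vectors, so that $m(\vt)$ is equivalent to all averaged first and second moments of the data. The parameter space $\Theta$ is the open set on which the loadings have full rank and all variances and covariance matrices are positive definite. A statement is \emph{generic} if it holds outside a Lebesgue-null subset of $\Theta$. Define
\[
\mathcal I(\vt)=\{\tau(\tilde\vt):\tilde\vt\in\Theta,\ m(\tilde\vt)=m(\vt)\}.
\]
The competing value $\tilde\vt$ need not be generic or close to $\vt$. We call the ATT
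\begin{itemize}
\item \emph{point identified} if generically $\mathcal I(\vt)=\{\tau(\vt)\}$;
\item \emph{only finitely identified} if $\mathcal I(\vt)$ is generically finite, but has at least two elements on a nonempty open subset of $\Theta$;
\item \emph{unidentified} if generically $\mathcal I(\vt)$ contains an open interval around $\tau(\vt)$.
\end{itemize}

\begin{remark}\label{rem:gauss}
Every $\vt\in\Theta$ is realized by Gaussian variables that are independent over time, are identically distributed within each period, and satisfy Assumptions 2.1--2.3 of LTV. The law of the data is then a function of $m(\vt)$. Our negative results therefore apply to every method that is valid under those assumptions.
\end{remark}

\section{Identification and Estimation}\label{sec:main}
We start with an explicit result whose conditions involve only observed moments. Let $M_W=\Eb[W_t(1,Z_t',X_t',Y_t)]$, and let $O_W$ be the orthogonal projection onto its left null space. Call the donor block \emph{self-calibrating} if $M_W$ has rank $F$ and $O_W$ has no zero on its diagonal. Define $M_X$, $O_X$ and self-calibration of the surrogates by exchanging $(W,F)$ with $(X,K)$. Let $\cS$ index the series in self-calibrating blocks.

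\begin{theorem}[Identification in closed form]\label{thm:closed}
Let Assumptions \ref{as:err} and \ref{as:span} hold.
\begin{enumerate}
\item[(a)] For a donor $i\in\cS$, $D_{ii}=(O_W\Eb[W_tW_t'])_{ii}/(O_W)_{ii}$. The analogous formula holds for surrogates.
\item[(b)] If the linear system
\begin{equation}\label{eq:lin}
\Eb[(1,Z_t')'(Y_t-V_t'a)]=0,\qquad \Eb[V_{i,t}(Y_t-V_t'a)]+D_{ii}a_i=0\quad(i\in\cS)
\end{equation}
has rank $F+K$, then its solutions are exactly the weight vectors, and \eqref{eq:tau} gives $\tau$. This rank condition holds whenever both blocks are self-calibrating.
\item[(c)] The donors are generically self-calibrating if $N>F$ and $F\le K+p+2$. The surrogates are generically self-calibrating if $H>K$ and $K\le F+p+2$.
\end{enumerate}
\end{theorem}

\begin{remark}
The first group of equations in \eqref{eq:lin} is that of LTV, and it does not use the lack of correlation between errors. Under their completeness condition it already has rank $F+K$. To see this, take $Z_t$ to be the conditional mean of $V_t$ given their proxies. Completeness makes $\Eb[Z_tZ_t']=\Eb[V_tZ_t']=L\Eb[f_tZ_t']$ nonsingular. Thus part (b) contains their identification result. The same identity shows that completeness forces $N=F$ and $H=K$.
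\end{remark}

We now give the exact requirement. Let $r_W=N-F$ and $r_X=H-K$ be the numbers of spare series, and set
\begin{equation}\label{eq:kappa}
\kappa_W=F-\binom{r_W}{2}-r_W(K+p+2),\qquad
\kappa_X=K-\binom{r_X}{2}-r_X(F+p+2),\qquad
\Delta=\kappa_W^++\kappa_X^+,
\end{equation}
where $x^+=\max(x,0)$. A block with indices $(r,\kappa)$ is \emph{bare} if $r=0$. It is \emph{determined} if $\kappa<0$ or $(r,\kappa)=(1,0)$. Otherwise it is \emph{intermediate}.

\begin{theorem}[Identification from post-treatment data]\label{thm:post}
Under Assumptions \ref{as:err} and \ref{as:span}, the ATT in Design I is
\begin{enumerate}
\item[(a)] point identified if $\Delta\le p$, or if $\Delta=p+1$ and neither block is intermediate;
\item[(b)] only finitely identified if $\Delta=p+1$ and a block is intermediate;
\item[(c)] unidentified if $\Delta\ge p+2$.
\end{enumerate}
\end{theorem}

If both blocks are bare, then $\Delta=F+K$, and the condition reduces to the LTV count $p\ge F+K-1$. Spare series are worth much more than that count suggests, since the first spare donor lowers $\kappa_W$ by $K+p+2$. The distinction in part (b) is needed: it applies, for example, to $(F,K,N,H,p)=(4,1,5,2,0)$.

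\begin{remark}[No proxies]\label{rem:count}
Let $p=0$ and, by symmetry, $F\ge K$. Then $\Delta=0$ when
\[
H=K+1,\qquad N=F+\min\big\{\lceil F/(K+2)\rceil,\ \lceil\sqrt{2F}\,\rceil\big\}.
\]
So $F+K+O(\sqrt{F+K})$ series always suffice. If $2\le K\le F\le K+2$, then $F+K+2$ series suffice, and no smaller total does, even with proxies. Indeed, with a smaller total, either $p=0$ and some block is bare, or $p=1$ and both are bare. In either case $\Delta\ge p+2$. Table \ref{tab} compares the counts.
\end{remark}

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$F=K$ & 2 & 5 & 10 & 20\\
\midrule
LTV, with the constant as an instrument & 7 & 19 & 39 & 79\\
\citet{BtB97}, applied to each block & 10 & 18 & 32 & 54\\
Theorem \ref{thm:post} (exact minimum) & 6 & 12 & 22 & 42\\
\bottomrule
\end{tabular}
\caption{Total number of donors, surrogates and proxies required in Design I}\label{tab}
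\end{table}

\begin{theorem}[Identification from both periods]\label{thm:both}
Under Assumptions \ref{as:err} and \ref{as:span}, the ATT in Design II is point identified if $N>F$ or $p_0\ge F-1$. If $N=F$ and $p_0<F-1$, it is
\begin{enumerate}
\item[(a)] point identified if $\kappa_X\le p+p_0+1$, or if $\kappa_X=p+p_0+2$ and $H=K$;
\item[(b)] only finitely identified if $\kappa_X=p+p_0+2$ and $H>K$;
\item[(c)] unidentified if $\kappa_X\ge p+p_0+3$.
\end{enumerate}
\end{theorem}

The case $p_0\ge F-1$ is due to \citet{Shi21}. The case $N>F$ exploits a change in the factor covariance between periods, in the spirit of \citet{Rig03}. The theorem improves on LTV even when both blocks are bare. Their moment conditions need $p+p_0+2\ge F+K$ to determine the weights, whereas $p+p_0+2\ge K$ suffices here.

We turn to estimation. Let $\hat m$ be the sample analogue of $m$, computed by least squares. The true parameter $\vt_T$ consists of time averages and may depend on $T$.

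\begin{assumption}[Sampling]\label{as:clt}
As $T\to\infty$, $\vt_T\to\vt_0\in\Theta$ and $\sqrt T\{\hat m-m(\vt_T)\}\xrightarrow{d}N(0,\mathcal V)$. The symmetric weight matrix $\hat\Omega$ converges in probability to a positive definite $\Omega$.
\end{assumption}

The limit for $\hat m$ holds, for example, if each period used has length proportional to $T$, and the data within it are stationary and geometrically strongly mixing with more than four moments. Let $\hat\vt\in\Theta$ come within $o_p(1/T)$ of the infimum of
\[
\{\hat m-m(\vt)\}'\hat\Omega\{\hat m-m(\vt)\},
\]
and put $\hat\tau=\tau(\hat\vt)$. With $\mathcal G=\partial m/\partial\vt'$, $g=\partial\tau/\partial\vt$ and $\dagger$ denoting the Moore--Penrose inverse, define $\xi(\vt,\Omega)=\Omega\mathcal G(\mathcal G'\Omega\mathcal G)^\dagger g$.

\begin{theorem}[Inference]\label{thm:gmm}
Consider any point identified case of Theorem \ref{thm:post} or \ref{thm:both}. For generic $\vt_0$, Assumption \ref{as:clt} implies
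\[
\sqrt T\{\hat\tau-\tau(\vt_T)\}\xrightarrow{d}N(0,\xi_0'\mathcal V\xi_0),\qquad \xi(\hat\vt,\hat\Omega)\xrightarrow{p}\xi_0:=\xi(\vt_0,\Omega).
\]
If $\mathcal V$ is nonsingular and $\Omega=\mathcal V^{-1}$, the variance is $g'(\mathcal G'\mathcal V^{-1}\mathcal G)^\dagger g$, evaluated at $\vt_0$. This is no larger than the asymptotic variance of any estimator $\phi(\hat m)$ with $\phi$ continuously differentiable and $\phi\circ m=\tau$ near $\vt_0$.
\end{theorem}

\begin{remark}
When the variance is positive, a consistent estimate of $\mathcal V$ gives Wald intervals. The comparison class includes the LTV estimators with linear instruments and a fixed weight matrix, for every division of the series into regressors and proxies that meets their rank condition. The variance formula is the usual one for overparameterized models \citep{Han82,Sha86}. The point of the theorem is that it holds for the global minimizer throughout the identified range, although $\hat\vt$ need not converge.
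\end{remark}

\section{Extensions}\label{sec:ext}
We relax two restrictions: that each series loads only on the factors of its own block, and that errors are uncorrelated within blocks. Both extensions use post-treatment data only.

\subsection{Interference and Contaminated Surrogates}
Let $V_t=Lf_t+\epsilon_t$, where $L$ need not be block diagonal. A donor is \emph{clean} if it does not load on $\rho_t$; otherwise the treatment spills over to it. A surrogate is \emph{clean} if it does not load on $\lambda_t$. Theorem 4.3 of LTV allows contaminated surrogates, but needs clean donors, proxies and a pre-treatment period. Suppose the analyst knows only that at least $N_0\ge F$ donors and $H_0\ge K$ surrogates are clean, and not which ones. Genericity now refers to the parameters left free by the true pattern of zeros.

\begin{theorem}[Identification with unknown clean series]\label{thm:spill}
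Let Assumption \ref{as:err} hold, with $F$ and $K$ known.
\begin{enumerate}
\item[(a)] If $|F-K|\le p+1$, $N_0\ge F+1$ and $H_0\ge K+1$, then the ATT is point identified, however many series are not clean.
\item[(b)] Suppose that $N_0=F$ and some donor is not clean, or that $H_0=K$ and some surrogate is not clean. Then, for every $p$, the identified set generically has at least two elements.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For a set $\cA$ of $F+1$ donors, with rows $L_\cA$ in $L$, consider the observed matrix
\[
\Eb[W_{\cA,t}(1,Z_t',X_t',Y_t)]=L_\cA\,\Eb[f_t(1,Z_t',X_t',Y_t)].
\]
Its rank is at most $F$ if all members of $\cA$ are clean. Otherwise $L_\cA$ generically has rank $F+1$. The column space of the second factor contains the columns of $C$, the vector $\Psi b$, and the $K$ columns of $\Psi$ indexed by $\rho_t$. These span a generic subspace of dimension $\min(F+K,K+p+2)\ge F+1$, so the product has rank $F+1$.

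Consequently, any $F+1$ donors that are clean in a competing model with the same moments are also clean in the true model. The same holds for $K+1$ surrogates. Keep only these series. Both blocks are generically self-calibrating by Theorem \ref{thm:closed}(c). This is a property of the common moments, and it forces the competing loadings to have full rank. Theorem \ref{thm:closed}(b) therefore gives the same ATT in both models.

(b) Choose $F$ donors, not all clean, with loadings $(L_\lambda,L_\rho)$. Generically $\Upsilon=L_\lambda^{-1}L_\rho$ exists and is nonzero. Replace $\lambda_t$ by $\lambda_t+\Upsilon\rho_t$ and $\theta$ by $\theta-\Upsilon'\beta$, and rewrite $L$ accordingly. The data are unchanged, the chosen donors become clean, and clean surrogates remain clean. The ATT changes by $-\beta'\Upsilon\Eb\rho_t$, which is generically nonzero. The other case is symmetric.
\end{proof}

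The use of rank constraints to find pure indicators of latent variables is familiar from \citet{Sil06}.

\subsection{Correlated Errors}\label{sec:corr}
Now allow $D_W$ and $D_X$ to be non-diagonal, and keep the rest of Assumption \ref{as:err}.

\begin{theorem}[Sparse correlation with an unknown pattern]
Let Assumption \ref{as:span} hold, and suppose each column of $D_W$ and $D_X$ has at most $s$ nonzero off-diagonal entries. Suppose $M_W$ and $M_X$ have ranks $F$ and $K$, and that $\Gamma$ and $\Phi$ keep full row rank when any $2s+1$ columns are deleted. Then the post-treatment moments determine the ATT.
\end{theorem}

\begin{proof}
The column space of $M_W$ is that of $\Gamma'$, so $O_W\Eb[W_tW_t']=O_WD_W$. Two candidates for the $i$th column of $D_W$ thus differ by a vector $\Gamma'x$ with at most $2s+1$ nonzero entries. The deletion condition gives $x=0$. The same argument determines $D_X$. The weight vectors are then the solutions of $(\Eb[V_tV_t']-D)a=\Eb[V_tY_t]$.
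\end{proof}

These conditions are generic if $|F-K|\le p+2$, $N\ge F+2s+1$ and $H\ge K+2s+1$.

\begin{remark}
If $D_W$ and $D_X$ are unrestricted positive definite matrices, the LTV count $p\ge F+K-1$ is necessary in Design I. Indeed, if $q<F+K$, there is generically an arbitrarily small $y=(y_\lambda',y_\rho')'$ with $C'y=0$ and $y_\rho'\Eb\rho_t\ne0$. Choose a small diagonal matrix $\Upsilon$ with $\Upsilon(b+y)=\Psi y$. Replacing $(b,\Psi,D)$ by $(b+y,\Psi-\Upsilon,D+L\Upsilon L')$ and adjusting $d_Y$ preserves \eqref{eq:post} but changes $\tau$.
\end{remark}

\section{Conclusion}\label{sec:concl}
With uncorrelated errors, the completeness condition in synthetic control with surrogates can be replaced by an exact count of series. In Design I this count is asymptotically half of the proximal requirement, and it can be met without proxies. The results have three limitations. The numbers of factors are taken as known. The classification is generic, so it does not cover special configurations such as uncorrelated $\lambda_t$ and $\rho_t$, or equal factor covariances in the two periods. Finally, the normal approximation is pointwise and may be poor near such configurations. Inference that remains valid there is a natural next step.

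\appendix
\section{Proof of Theorem \ref{thm:closed}}
(a) By Assumption \ref{as:err}, $M_W=\Gamma'\Eb[\lambda_t(1,Z_t',X_t',Y_t)]$. If this matrix has rank $F$, then $O_W\Gamma'=0$. Hence $O_W\Eb[W_tW_t']=O_WD_W$, and the diagonal entries give the formula.

(b) By \eqref{eq:model}, system \eqref{eq:lin} is
\[
\Eb[(1,Z_t',V_{\cS,t}')'f_t']\,(b-L'a)=0 .
\]
If it has rank $F+K$, then the matrix in front is injective, and the system is equivalent to $L'a=b$. If $\cS$ contains every series, that matrix contains the rows $L\Eb[f_tf_t']$, which have rank $F+K$.

(c) The matrix $\Eb[\lambda_t(1,Z_t',X_t',Y_t)]$ has the same column space as $(C_\lambda,\Psi_{\lambda\rho},\Psi_{\lambda\lambda}\beta)$, where subscripts select rows and columns. These $K+p+2$ columns vary freely in an open set, so the rank is generically $F$. Then $(O_W)_{ii}=0$ only if the $i$th coordinate vector lies in the row space of $\Gamma$. This generically fails when $N>F$. The surrogates are treated in the same way. \qed

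\section{Proof of Theorems \ref{thm:post} and \ref{thm:both}}
A tilde marks a competing parameter value, and the \emph{fiber} of $\vt$ is $\{\tilde\vt\in\Theta:m(\tilde\vt)=m(\vt)\}$. By \eqref{eq:tau}, two points of a fiber have the same ATT if they share a donor weight $\alpha$. We write $e_i$ for coordinate vectors.

\subsection{Reduction to a common form}
We first settle the two easy cases of Design II. If $p_0\ge F-1$, then $\Pi^0$ generically has rank $F$, and so does $\tilde C^0$ throughout the fiber. A donor weight $\alpha$ for $\vt$ solves $\Pi^{0\prime}\alpha=\pi^0$. Thus $\tilde C^{0\prime}(\tilde\Gamma\alpha-\tilde\beta)=0$, and $\alpha$ is also a donor weight for $\tilde\vt$.

If $N>F$, then $\Sigma_{WW}-\Sigma^0=\Gamma'(\Psi_{\lambda\lambda}-\Psi^0)\Gamma$ generically has rank $F$, so $\ker\tilde\Gamma=\ker\Gamma$. This kernel generically contains a vector $u$ with no zero entry. The identity $\Sigma^0u=D_Wu$ gives $\tilde D_W=D_W$. Every solution of $(\Sigma^0-D_W)\alpha=\sigma^0$ is then a common donor weight.

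From now on, Design II has $N=F$ and $p_0<F-1$. Number the blocks $1$ and $2$ as follows, and list block 1 first. Block $j$ has $n_j$ series, $k_j$ factors, loadings $L_j$, error variances $D_j$ and index $\kappa_j$. Put $r=n_1-k_1$.
\begin{itemize}
\item In Design I, choose the numbering so that $k_1\ge k_2$. Then block 2 is bare or determined. Put $q_0=0$, take $C^0$ and $\pi^0$ to be empty, and let $(\Psi_*,\Sigma_*,\sigma_*,D_*)=(\Psi,\Sigma,\sigma,D)$.
\item In Design II, block 1 is the surrogates and block 2 is the donors. Put $q_0=p_0+1$ and
\[
\Psi_*=\Psi-\diag(0,\Psi^0),\quad \Sigma_*=\Sigma-\diag(0,\Sigma^0),\quad \sigma_*=\sigma-(0,\sigma^{0\prime})',\quad D_*=\diag(D_1,0).
\]
\end{itemize}
In both designs $q_0<k_2$. With $S=L\Psi_*L'$, we have $\Sigma_*=S+D_*$ and $\sigma_*=L\Psi_*b$.

Let $h=k_2$ in Design I when block 2 is bare, and $h=0$ otherwise. Put $\Delta_*=\kappa_1^++h$ and $\nu=q+q_0$. Both theorems now make the same claim. The ATT is point identified if $\Delta_*<\nu$ and unidentified if $\Delta_*>\nu$. If $\Delta_*=\nu$, it is only finitely identified when block 1 is intermediate, and point identified otherwise.

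Let $J=(0,I_{k_2})'$, let $\mu=Ce_1=\Eb f_t$, and let $\mu_2=J'\mu$. The quantity $\tau_2=\mu_2'J'b$ equals $\tau$ or $\Eb Y_t-\tau$, so it suffices to study $\tau_2$. The matrix $\Xi=(\Pi,\,LJC^0,\,LJ\mu_2)$ is a linear function of $(\Pi,\Pi^0)$. Every weight vector satisfies
\begin{equation}\label{eq:w}
Sa=\sigma_*,\qquad \Xi'a=(\pi',\pi^{0\prime},\tau_2)'.
\end{equation}

We represent $L_j$ by an invertible $n_j\times n_j$ matrix $(U_j,G_j)$ with $L_j'(U_j,G_j)=(0,I_{k_j})$. The map from these extended coordinates to $\Theta$ is continuous, open and onto. The properties of $\mathcal I(\vt)$ at issue are semialgebraic, and a semialgebraic set with empty interior is null. It is therefore enough to prove generic statements on a dense set of extended coordinates. We often use the fact that a matrix of rational functions attains its maximal rank on an open dense set.

Define $G=\diag(G_1,G_2)$, $U=(U_1',0)'$, $Q=\Psi_*^{-1}$, $B=QC$, $S^-=GQG'$, and
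\[
a=Gb,\qquad P=GB,\qquad R=GQJ,\qquad A=(P,\,RC^0,\,R\mu_2).
\]
Since $L'G=I$, the vector $a$ is a weight vector, and
\begin{equation}\label{eq:id}
SS^-=LG',\qquad S^-\Xi=A,\qquad SA=\Xi .
\end{equation}
We may use $(Q,B)$ as coordinates in place of $(\Psi,C)$. Let $M$ consist of the first $k_1$ rows of $(b,B,QJ)$. We assume the following generic conditions throughout: $\Psi_*$ is invertible; no entry of $a$ vanishes; no row of a nonempty $U_j$ vanishes; and $M$, $Q_{21}$ and $(C^0,\mu_2)$ have full rank.

\subsection{Auxiliary results}
We use three facts from \citet[Sections 2.8, 3.3 and 9.6]{BCR98}. Euclidean and Zariski closures preserve the dimension of a semialgebraic set. An irreducible real algebraic set is a smooth manifold of its own dimension outside an algebraic subset of smaller dimension. The critical values of a smooth semialgebraic map form a semialgebraic set of smaller dimension than the target manifold.

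\begin{lemma}\label{lem:reg}
Let $\varrho$ be the maximal rank of $dm$. There is a closed semialgebraic set $\mathcal B$ of dimension less than $\varrho$ such that $\mathcal M=m(\Theta)\setminus\mathcal B$ is a smooth $\varrho$-dimensional manifold, and $m$ is a submersion from $m^{-1}(\mathcal M)$ onto $\mathcal M$. The set $m^{-1}(\mathcal M)$ is open and has null complement. These conclusions persist if $\mathcal B$ is enlarged to another closed semialgebraic set of dimension less than $\varrho$.
\end{lemma}
\begin{proof}
The map $m$ is polynomial and $\Theta$ is open, so the Zariski closure of $m(\Theta)$ is irreducible of dimension $\varrho$. Let $\mathcal B$ be the union of its singular set and the closure of the critical values of $m$ in its smooth part. A submersion is open, so $\mathcal M$ is open in that smooth part. If $m^{-1}(\mathcal B)$ had interior, the interior would contain a point of rank $\varrho$, and $\mathcal B$ would have dimension $\varrho$. Hence $m^{-1}(\mathcal B)$ is null. The same reasoning applies to an enlarged $\mathcal B$.
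\end{proof}

In particular, for generic $\vt$ the image $\mathcal T$ of $dm$ is the same at \emph{every} point of the fiber. Dots below denote derivatives along a smooth curve through $\vt$.

\begin{lemma}\label{lem:first}
Suppose $\dot\Sigma_*=0$ and $\dot\sigma_*=0$, and put $\delta=\dot D_*$. Then
\[
U'\delta(U,a,R)=0,\qquad U'\delta P=-U'\dot\Pi .
\]
If also $\dot\Xi=0$, then $(\dot\pi',\dot\pi^{0\prime},\dot\tau_2)'=A'\delta a$.
\end{lemma}
\begin{proof}
From $\dot S=-\delta$ and $U'L=0$ we get $-U'\delta=U'\dot L\Psi_*L'$. Multiplying on the right by $U$ and by $GQ$ gives $U'\delta U=0$ and $U'\dot L=-U'\delta GQ$. Now $U'\dot LJ=0$, because $\dot L$ is block diagonal. Also $U'\dot L\Psi_*b=U'\dot\sigma_*=0$ and $U'\dot LC=U'\dot\Pi$. These are the identities for $R$, $a$ and $P$. Finally, extend $a$ to a smooth curve of weight vectors. By \eqref{eq:w}, $S\dot a=\delta a$, so $\Xi'\dot a=A'S\dot a=A'\delta a$.
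\end{proof}

The next lemma is a converse that holds exactly, and not only to first order.

\begin{lemma}\label{lem:pert}
Let $\delta=\diag(\delta_1,\delta_2)$ be a sufficiently small diagonal matrix, with $\delta_2=0$ if $h=0$. Put $\Lambda=\delta(I-S^-\delta)^{-1}$, and suppose that
\begin{equation}\label{eq:exact}
U'\Lambda(U,a,P,R)=0 .
\end{equation}
Then there is $\tilde\vt\in\Theta$ at which $(\pi',\pi^{0\prime},\tau_2)'$ is changed by $A'\Lambda a$ and all other coordinates of $m$ are unchanged. The required smallness is locally uniform in the parameter.
\end{lemma}
\begin{proof}
The matrix $\Lambda$ is symmetric and satisfies $\delta(I+S^-\Lambda)=\Lambda$. Put $\tilde S=S-\delta$. By \eqref{eq:id}, every vector $x$ satisfies
\begin{equation}\label{eq:res}
\tilde S(x+S^-\Lambda x)=Sx-(I-LG')\Lambda x .
\end{equation}
Let $\bar U=(0,U_2')'$. Either $\bar U$ is empty or $\delta_2=0$, so $\Lambda\bar U=0$ and $\tilde S\bar U=0$. The column space of $L$ is the orthogonal complement of $(U,\bar U)$, and $I-LG'$ annihilates it. Thus the last term of \eqref{eq:res} vanishes whenever $U'\Lambda x=0$. For $\tilde U=U+S^-\Lambda U$ and $\tilde a=a+S^-\Lambda a$, we obtain
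\[
\tilde S\tilde U=0,\qquad \tilde S\tilde a=\sigma_*,\qquad \tilde U'\Pi=U'\Lambda P=0 .
\]
The block 2 rows of $\tilde U$ equal $G_2R'\Lambda U=0$. Denote its block 1 rows by $\tilde U_1$.

Define $\tilde L_1$ by $\tilde L_1'(\tilde U_1,G_1)=(0,I)$. Keep $L_2$, $C$ and $C^0$, and set
\[
\tilde\Psi_*=G'\tilde SG,\qquad \tilde b=\tilde L'\tilde a,\qquad \tilde D_*=D_*+\delta .
\]
Testing against the basis $(\tilde U,\bar U,G)$ shows that $\tilde S=\tilde L\tilde\Psi_*\tilde L'$ and $\Pi=\tilde LC$. So $\Sigma_*$, $\sigma_*$ and $\Xi$ are preserved, and $\Xi'\tilde a=\Xi'a+A'\Lambda a$.

In Design II we must also preserve $\Sigma^0$ and $\sigma^0$. Here $\Gamma$ is square and unchanged. The donor part $\tilde\alpha$ of $\tilde a$ is close to $\alpha$ and has no zero entry. Hence a small diagonal matrix $\delta_W$ solves $(\Gamma'\Psi^0\Gamma-\delta_W)\tilde\alpha=\sigma^0$. Set $\tilde D_W=D_W+\delta_W$, $\tilde\Psi^0=\Psi^0-G_2'\delta_WG_2$ and $\tilde\Psi=\tilde\Psi_*+\diag(0,\tilde\Psi^0)$. This preserves $\Sigma^0$ and $\sigma^0$, and therefore $\Sigma$ and $\sigma$.

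Lastly, adjust $d_Y$ and $d_Y^0$ to preserve $s_Y$ and $s_Y^0$. All changes tend to zero with $\delta$, locally uniformly, so $\tilde\vt\in\Theta$.
\end{proof}

Let $z_i=(u_i,a_i,P_i,R_i)$ be row $i$ of $(U,a,P,R)$. For a row vector $z=(\mathsf u,\mathsf a,\mathsf P,\mathsf R)$ of the same shape, let $\varphi_0(z)$ list the quadratic monomials that contain a coordinate of $\mathsf u$. There are
\[
c=\binom{r+1}{2}+r(k_2+q+1)=n_1-\kappa_1
\]
of them. Put $\varphi(z)=(\varphi_0(z),\,\mathsf a\mathsf P,\,\mathsf a\mathsf RC^0,\,\mathsf a\mathsf R\mu_2)$. For $\delta=\diag(d)$, the vector $\sum_id_i\varphi(z_i)$ lists the distinct entries of $U'\delta(U,a,P,R)$, followed by $A'\delta a$.

Call block 1 \emph{active} unless it is determined, and call block 2 active if $h>0$. Let $\hat\cJ$ have the rows $\varphi(z_i)$ for the active series, with the columns $\varphi_0$ deleted if block 1 is inactive. Let $\cJ$ be $\hat\cJ$ without its last column. Thus $\cJ$ has $c_*+\Delta_*$ rows and $c_*+\nu$ columns, where $c_*=c$ if block 1 is active and $c_*=0$ otherwise.

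\begin{lemma}\label{lem:rank}
The following hold generically.
\begin{enumerate}
\item[(i)] The matrices $\dot D_*$ that are compatible with $\dot\Sigma_*=0$, $\dot\sigma_*=0$ and $\dot\Pi=0$ vanish on inactive series and lie in a space of dimension $\Delta_*$.
\item[(ii)] The matrices $\cJ$ and $\hat\cJ$ have full rank, and so do their submatrices of block 2 rows.
\end{enumerate}
\end{lemma}
\begin{proof}
We use two observations. First, if $k_1\ge k_2+q+1$, then $M$ has full column rank. The block 1 points $z_i$ are the rows of $(U_1,G_1M)$. By varying $(U_1,G_1)$ alone, we can make them any $n_1$ points that span $\R^{r+k_2+q+1}$. Second, the components of $\varphi$ are linearly independent polynomials, because $(C^0,\mu_2)$ has full column rank. So the values of $\varphi$ lie in no proper subspace. Appending the value at a generic point to a matrix therefore raises its rank, unless the rank already equals the number of columns. The same is true for any subset of the components.

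(i) By Lemma \ref{lem:first}, the block 1 entries of $\dot D_*$ satisfy $\sum_id_i\varphi_0(z_i)=0$. We claim that the solutions form a space of dimension $\kappa_1^+$. This is clear if $r=0$. If $k_1\ge k_2+q+1$, the two observations show that the vectors $\varphi_0(z_i)$ have rank $\min(n_1,c)$, as required. In the remaining case $\kappa_1<0$, and $(U_1,G_1M)$ has rank $n_1$. The equations then give $U_1'\delta_1=0$, and so $\delta_1=0$.

Suppose $h=0$. In Design II, $\delta_2=0$ by the definition of $D_*$. In Design I, Lemma \ref{lem:first} with the blocks exchanged gives $U_2'\delta_2(U_2,G_2Q_{21})=0$. Since $Q_{21}$ has rank $k_2$, again $\delta_2=0$. This proves (i).

(ii) Let $\hat B=(B,QJC^0,QJ\mu_2)$. We first show that the rows of $\hat B$ belonging to the active bare blocks have full rank, with or without the last column.

In Design I, the columns $Be_2,\dots,Be_q$ are free. It suffices that the entries of $Be_1=Q\mu$ and all $2\times2$ minors of $(Q\mu,QJ\mu_2)$ be generically nonzero. The first claim is clear. For the second, let $\mu$ be the sum of one coordinate vector from each block. The minors become $2\times2$ minors of the symmetric matrix $Q$, and none of these is identically zero.

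In Design II, only block 1 can be active. Its rows of $\hat B$ are $(Q_{11}C_1+Q_{12}C_2,\ Q_{12}(C^0,\mu_2))$, where $C_j$ denotes the block $j$ rows of $C$. For invertible $Q_{11}$, this is a surjective linear function of $(C_1,Q_{12})$, which gives the claim.

On a bare block, the rows of $\hat\cJ$ vanish in the columns $\varphi_0$. In the other columns they are the corresponding rows of $\diag(a)G\hat B$, and $G_j$ is invertible. This proves (ii) unless block 1 is intermediate. In that case $k_1>k_2+q+1$ and $n_1=c+\kappa_1\ge c$. Start from the block 2 rows, which have rank $\min(h,\nu+1)$, and append $n_1$ generic values of $\varphi$. The rank becomes
\[
\min\{n_1+\min(h,\nu+1),\ c+\nu+1\}=c+\min(\Delta_*,\nu+1),
\]
which is full. For $\cJ$, replace $\nu+1$ by $\nu$.
\end{proof}

\begin{lemma}\label{lem:det}
In Design I, for generic $\vt$, the error variances of a determined block are constant on the fiber.
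\end{lemma}
\begin{proof}
Theorem \ref{thm:closed}(a) and (c) cover block 2. They also cover block 1 if $k_1\le k_2+q+1$. It remains to treat block 1 when $k_1>k_2+q+1$ and $n_1<c$.

Let $\mathcal N$ be the space of $x\in\R^{n_1}$ for which some element of $\mathcal T$ has $\dot\Sigma=0$, $\dot\sigma=0$ and $\dot\Pi=(x',0)'e_1'$. Varying the first column of $\tilde C$ shows that $\mathcal N$ contains the columns of $\tilde L_1$, at every point of the fiber. Hence it contains the columns of
\[
\tilde D_1-D_1=L_1\Psi_{11}L_1'-\tilde L_1\tilde\Psi_{11}\tilde L_1' .
\]
If the $i$th variances differ, then $e_i\in\mathcal N$. Lemma \ref{lem:first} then gives numbers $d_j$ with
\[
\sum_{j\le n_1}d_j\varphi_0(z_j)=-\frac{\partial\varphi_0}{\partial\mathsf P_1}(z_i).
\]
But these $n_1+1\le c$ vectors are generically independent. Indeed, when $u_i\ne0$, the derivative is nonzero and vanishes in the coordinates $\mathsf u_k\mathsf u_l$, whereas $\varphi_0(z_i)$ does not vanish in all of them. So these two vectors are independent, and each further generic point raises the rank by one.
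\end{proof}

\subsection{Point identification}
\emph{The case $\Delta_*<\nu$.} Consider the elements of $\mathcal T$ that vanish outside the $\nu$ coordinates $(\pi,\pi^0)$. By Lemmas \ref{lem:first} and \ref{lem:rank}(i), they form a space of dimension at most $\Delta_*$. So one of these $\nu$ coordinate directions is not in $\mathcal T$. Choose a linear functional that vanishes on $\mathcal T$ and has coefficient $1$ on that coordinate.

Suppose the coordinate is $\pi_j$, and let $-a^*$ be the coefficient of the functional on column $j$ of $\Pi$. At any $\tilde\vt$ in the fiber, move column $j$ of $\tilde C$ in a direction $x$. This moves column $j$ of $\Pi$ by $\tilde Lx$ and $\pi_j$ by $\tilde b'x$, and it changes no other moment. The resulting vector lies in $\mathcal T$, so $\tilde b'x=a^{*\prime}\tilde Lx$ for all $x$. Thus $a^*$ is a weight vector at every point of the fiber, and the ATT is constant there. If the coordinate is $\pi^0_j$, the same argument applied to $\tilde C^0$ gives a common donor weight.

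\emph{The case $\Delta_*=\nu$, with block 1 not intermediate.} Here $c_*=0$ and $\cJ$ is invertible. Take $\tilde\vt$ in the fiber, with weight vector $\tilde a$, and put $\delta=\tilde D_*-D_*$. This matrix vanishes on inactive series. In Design I this follows from Lemma \ref{lem:det}; in Design II only block 2 is inactive, since $\kappa_1=\nu>0$. By \eqref{eq:w}, $(S-\delta)\tilde a=Sa$. So $x=S(\tilde a-a)=\delta\tilde a$ is supported on the active series, and $\Xi'(\tilde a-a)=A'x$. The first $\nu$ entries of this vector vanish. They equal $\cJ'(x_i/a_i)_{i\text{ active}}$, so $x=0$. The last entry, $\tilde\tau_2-\tau_2$, is therefore also zero.

\subsection{Failure of point identification}
Let $d$ be a small vector indexed by the active series, and let $\delta=\diag(d)$, extended by zero. Let $\hat\cE(d)$ list the distinct entries of $U'\Lambda(U,a,P,R)$, followed by $A'\Lambda a$. If block 1 is inactive, omit the first group, which then vanishes because $\Lambda U=0$. Let $\cE$ be $\hat\cE$ without its last entry. These maps are smooth and vanish at zero, where their derivatives are $\hat\cJ'$ and $\cJ'$. By Lemma \ref{lem:pert}, every small zero of $\cE$ yields a point of the fiber at which $\tau_2$ is changed by the last entry of $\hat\cE$.

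\emph{The case $\Delta_*>\nu$.} By Lemma \ref{lem:rank}, $\hat\cJ'$ is onto. Hence $\hat\cE(d)=(0,\dots,0,\varepsilon)'$ has a small solution for every small $\varepsilon$, and the ATT is unidentified.

\emph{The case $\Delta_*=\nu$, with block 1 intermediate.} We first prove finiteness. At a generic point, $\dot m=0$ implies $\cJ'd=0$ for the active entries $d$ of $\dot D_*$. Hence $\dot D_*=0$ and $\dot\tau_2=0$. So the derivative of $(m,\tau_2)$ has rank at most $\varrho$ generically, and therefore everywhere. A fiber over $\mathcal M$ is a smooth semialgebraic set on which $dm$ has rank $\varrho$. Thus $\tau_2$ is constant on each of its finitely many connected components.

To prove non-uniqueness, we construct a parameter value at which $\cE$ has a fold, and then perturb it.

\emph{Step 1: a singular Jacobian.} Fix generic admissible values of all coordinates except $(U_1,G_1)$. If $r\ge2$, let $\ell(z)=\mathsf u_2$. If $r=1$, let $\ell(z)=\mathsf Pw$ for a nonzero $w\in\R^q$, chosen with $J'Bw=0$ if $h>0$. Such a choice exists, because then $\kappa_1\ge1$ and $k_2=h<\nu=q$. The quadratic form $\mathsf u_1^2-\mathsf a\,\ell(z)$ is a linear combination of the components of $\varphi$ other than the last. Let $\omega\in\R^{c+\nu}$ be its coefficient vector. The form vanishes at the active points of block 2.

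Place the block 1 points on the zero set of this form by putting
\[
(\mathsf u_1,\mathsf a,\ell)=(t_ix_i,\ t_i,\ t_ix_i^2)\quad\text{at }z_i ,
\]
with $t_i$, $x_i$ and the remaining coordinates generic. The form is irreducible, and any quadratic form that vanishes at all such points is a multiple of it. So the values of $\varphi$ at such points span the hyperplane orthogonal to $(\omega',0)$. Its dimension is $c+\nu$, which is the number of active series. The block 2 rows are independent and lie in this hyperplane. Appending points one at a time, we find that the rows of $\hat\cJ$ are independent. The $n_1$ points also span $\R^{r+k_2+q+1}$, so they come from an invertible $(U_1,G_1)$.

The square matrix $\cJ$ satisfies $\cJ\omega=0$. It has corank exactly one, since it arises from $\hat\cJ$ by deleting one column. Let $d^*$ be a unit vector with $\cJ'd^*=0$. The last entry of $\hat\cJ'd^*$ is nonzero. Moreover, $d^*$ has at least two nonzero entries in block 1. It has at least one because the block 2 rows of $\cJ$ are independent, and it cannot have exactly one because $\sum_id_i^*(t_ix_i)^2=0$.

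\emph{Step 2: a nonzero second derivative.} Let $\delta=\diag(d^*)$, $v_1=Ue_1$, $v_2=(\ell(z_i))_i$, $v_3=a$ and $y_j=G'\delta v_j$. Expanding $\Lambda$ gives
\[
\omega'\cE(\varepsilon d^*)=\varepsilon^2\chi+O(\varepsilon^3),\qquad \chi=y_1'Qy_1-y_2'Qy_3 .
\]
Vary $Q_{11}$, holding $B$ and all other coordinates fixed. This leaves every $z_i$ unchanged, and hence also $\cJ$ and $d^*$. The number $\chi$ is affine in $Q_{11}$, with gradient $G_1'\delta_1\mathcal O\delta_1G_1$. Here $\mathcal O$ is the block 1 submatrix of $v_1v_1'-(v_2v_3'+v_3v_2')/2$.

Because $\cJ'd^*=0$, we have $U'\delta v_j=0$ for $j=1,2,3$. As $(U_1,G_1)$ is invertible, the gradient vanishes only if $\delta_1\mathcal O\delta_1=0$. But
\[
(\delta_1\mathcal O\delta_1)_{ij}=-\tfrac12d_i^*d_j^*t_it_j(x_i-x_j)^2,
\]
which is nonzero for some $i\ne j$ by Step 1. An arbitrarily small change of $Q_{11}$ thus makes $\chi\ne0$, while the last entry of $\hat\cJ'd^*$ stays nonzero. Call the resulting point $\vt^*$.

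\emph{Step 3: a second solution on an open set.} Let $\vt$ vary near $\vt^*$ in the extended coordinates, with $\omega$ and $d^*$ fixed. At $\vt^*$, the map $\cJ'$ has range $\omega^\perp$ and kernel spanned by $d^*$. By the implicit function theorem, there is a smooth $d(\varepsilon,\vt)$ such that $\cE(d(\varepsilon,\vt))$ is a multiple of $\omega$ and $d^{*\prime}d(\varepsilon,\vt)=\varepsilon$. It satisfies $d(0,\vt)=0$ and $\partial_\varepsilon d(0,\vt^*)=d^*$. Write
\[
\omega'\cE(d(\varepsilon,\vt))=\varepsilon\,\zeta_1(\varepsilon,\vt),\qquad \hat\cE_{\rm last}(d(\varepsilon,\vt))=\varepsilon\,\zeta_2(\varepsilon,\vt),
\]
with $\zeta_1$ and $\zeta_2$ smooth. At $\vt^*$, the function $\omega'\cE$ has no linear term. So at $(0,\vt^*)$ we have $\zeta_1=0$, $\partial_\varepsilon\zeta_1=\chi\ne0$ and $\zeta_2\ne0$.

A second use of the implicit function theorem gives a root $\varepsilon(\vt)$ of $\zeta_1$ that tends to zero as $\vt\to\vt^*$. If $\varepsilon(\vt)=0$, then $\cJ'$ annihilates the nonzero vector $\partial_\varepsilon d(0,\vt)$. Hence $\varepsilon(\vt)\ne0$ wherever $\cJ$ is invertible, and by Lemma \ref{lem:rank} this is an open dense set. At each such $\vt$ near $\vt^*$, Lemma \ref{lem:pert} gives a point of the fiber at which $\tau_2$ is changed by $\varepsilon(\vt)\,\zeta_2(\varepsilon(\vt),\vt)\ne0$. The image of these points in $\Theta$ is open and nonempty. \qed

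\section{Proof of Theorem \ref{thm:gmm}}
The moment vectors that are compatible with two values of $\tau$ form a semialgebraic set. Its dimension is less than $\varrho$. Otherwise it would contain an open subset of $\mathcal M$, whose open preimage would contradict point identification. Add its closure to $\mathcal B$ in Lemma \ref{lem:reg}. Then $\tau=\psi\circ m$ on $m^{-1}(\mathcal M)$ for a function $\psi$ on $\mathcal M$. This function is smooth, because a submersion has smooth local sections. Take $\vt_0\in m^{-1}(\mathcal M)$, and extend $\psi$ smoothly to an ambient neighborhood of $m(\vt_0)$.

Put $m_T=m(\vt_T)$ and $\zeta_T=\sqrt T(\hat m-m_T)$. Comparing the criterion at $\hat\vt$ and at $\vt_T$ gives $m(\hat\vt)-m_T=O_p(T^{-1/2})$. Since $\mathcal B$ is closed, $m(\hat\vt)\in\mathcal M$ with probability tending to one.

Choose a local parameterization of $\mathcal M$ at $m(\vt_0)$, with injective derivative $\mathcal D$ there. Let $x_T$ and $x_T+\hat y/\sqrt T$ be the coordinates of $m_T$ and $m(\hat\vt)$, so that $\hat y=O_p(1)$. Uniformly over bounded $y$, $T$ times the criterion at $x_T+y/\sqrt T$ equals
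\[
(\zeta_T-\mathcal Dy)'\Omega(\zeta_T-\mathcal Dy)+o_p(1).
\]
This strictly convex quadratic has a minimizer that is $O_p(1)$. Comparing $\hat y$ with that minimizer gives $\mathcal D\hat y=\mathcal P\zeta_T+o_p(1)$, where $\mathcal P=\mathcal G(\mathcal G'\Omega\mathcal G)^\dagger\mathcal G'\Omega$ is the $\Omega$-orthogonal projection onto the tangent space. Therefore
\[
\sqrt T\{\hat\tau-\tau(\vt_T)\}=\nabla\psi'\,\mathcal P\zeta_T+o_p(1).
\]
Since $g=\mathcal G'\nabla\psi$, we have $\xi=\mathcal P'\nabla\psi$, which proves the limit law. The same identity shows that $\xi(\vt,\Omega)$ depends on $\vt$ only through $m(\vt)$, and that it is continuous in $(m(\vt),\Omega)$ near $(m(\vt_0),\Omega)$. Hence $\xi(\hat\vt,\hat\Omega)\xrightarrow{p}\xi_0$.

Finally, let $\Omega=\mathcal V^{-1}$. Substitution gives the stated variance. If $\phi\circ m=\tau$ near $\vt_0$, then $\mathcal G'\nabla\phi=g$. The matrix $\mathcal V^{-1/2}\mathcal G(\mathcal G'\mathcal V^{-1}\mathcal G)^\dagger\mathcal G'\mathcal V^{-1/2}$ is an orthogonal projection, so
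\[
\nabla\phi'\,\mathcal V\,\nabla\phi\ \ge\ \nabla\phi'\,\mathcal G(\mathcal G'\mathcal V^{-1}\mathcal G)^\dagger\mathcal G'\,\nabla\phi=g'(\mathcal G'\mathcal V^{-1}\mathcal G)^\dagger g .
\]
The left side is the asymptotic variance of $\phi(\hat m)$. \qed

\end{document}
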